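# Convergence Rates of Single-Run Optimization for the $GI/G/1$ Queue via the Cycles of a Dominating Queue

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of the almost sure convergence rates found by Tang, Chen, and Han for the Perturbation-Analysis-Robbins–Monro-Single-Run algorithm, updated after any fixed number of customers in a $GI/G/1$ queue. Their hypotheses are retained, including service times monotone in a scalar parameter, polynomial moment bounds, and a Hölder continuous interarrival distribution. The proof cuts the sample path at the regeneration times of one dominating queue, so that the noise splits into a martingale and a single summable remainder. At a nondegenerate minimum we obtain the rate $o(a_n^\delta)$, where $a_n$ is the step size, over their whole range of $\delta$. At a degenerate minimum we prove that the logarithmically normalized error converges either to their constant or to zero. An example shows that the second possibility, absent from the original statement, does occur.**

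***Index Terms*—Convergence rates, perturbation analysis, queueing systems, regeneration, stochastic approximation.**

## I. Introduction

Perturbation analysis (PA) estimates the derivative of a steady-state cost from one trajectory of a system. Feeding these estimates to a Robbins–Monro recursion while the system keeps running gives the Perturbation-Analysis-Robbins–Monro-Single-Run (PARMSR) algorithm [14]. If the parameter changes only between busy periods, classical stochastic approximation theory applies [7]. If it changes after a fixed number of customers, the estimates are biased and dependent. Convergence in this case was proved in [5], [10], and [15]. Rates were obtained by Tang, Chen, and Han [16], and further rates and central limit theorems followed in [17] and [18].

Recent work treats such recursions as stochastic approximation with Markov noise. Mean-square bounds under geometric contraction assumptions are given in [2] and [12]. Almost sure rates are given in [11] under a geometric drift condition, and in [13] for a chain that does not depend on the parameter. These hypotheses differ from those of [16], where the dynamics depend on the parameter and only polynomial moments are assumed.

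The proof in [16] follows the busy periods of the controlled queue, whose lengths depend on the iterates. Freezing the parameter then changes the range of summation as well as the summands. The noise is split into six series, and the consistency of PA and three stochastic approximation theorems are quoted from other works.

We use instead the busy cycles of the queue with the largest service times. Whenever that queue empties, so does the controlled queue, whatever the algorithm has done. This has three consequences.

1. The cycles are i.i.d. and do not depend on the parameter. Consistency of PA therefore reduces to one differentiation under an expectation.
2. The actual and frozen sums run over the same customers. One pathwise inequality compares them, and the six series become two.
3. Updates after every $L$ customers are covered by keeping only the regeneration times divisible by $L$.

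An elementary lemma on real sequences then gives all three limit theorems. Apart from textbook probability, we quote only two classical moment bounds for stopped random walks.

Several ingredients have precedents. Regeneration points of a dominating queue were used to justify PA at a fixed parameter in [1] and [9]. From [16] we take the weighted noise series, the freezing of the parameter over a cycle, and the use of a negative moment to control near ties. There the extreme parameter supplies bounds but does not define the cycles. Deducing rates pathwise from a convergent noise series is the approach of Chen [3], [4], and Lemma 3.4 is an elementary version of a lemma of Derman and Sacks [6]. We claim no priority for this deterministic part.

Section II states the algorithm and the results for updates after every customer, including a correction to [16, Th. 2.3]. Section III contains the proofs, Section IV treats updates after every $L$ customers, and Section V concludes.

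## II. The PARMSR Algorithm with an Update After Every Customer

Consider an initially empty single server queue with first-come first-served discipline. Let $A_i$ be the time between the arrivals of customers $i$ and $i+1$. Under the parameter $\theta\in[a,b]$, customer $i$ has service time $x_i(\theta)=F^{-1}(\theta,u_i)$, where $F(\theta,\cdot)$ is the service distribution and $u_i$ is uniform on $(0,1]$. The sequences $\{A_i\}$ and $\{u_i\}$ are i.i.d. and independent of each other. We assume $Ex_1(\theta)<EA_1$ on $[a,b]$.

Let $\vartheta=(\vartheta_1,\vartheta_2,\dots)$ be any sequence in $[a,b]$, and serve customer $i$ with parameter $\vartheta_i$. With $T_0=D_0=A_0=0$, the system times and their PA derivatives are

$$
T_i=(T_{i-1}-A_{i-1})^++x_i(\vartheta_i),\qquad
D_i=D_{i-1}I_{[T_{i-1}\ge A_{i-1}]}+x_i'(\vartheta_i). \tag{1}
$$

When $\vartheta_i\equiv\theta$ we write $T_i(\theta)$ and $D_i(\theta)$, and likewise for the quantities below. Given a differentiable cost $J(t,\theta)$ with partial derivatives $J_t$ and $J_\theta$, the objective and its derivative are

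$$
J(\theta)=\lim_{n\to\infty}\frac1n\sum_{i=1}^nJ(T_i(\theta),\theta),\qquad f(\theta)=\frac{dJ(\theta)}{d\theta}.
$$

Customer $i$ provides the derivative estimate $g_i$, with error $e_i$:

$$
g_i=J_t(T_i,\vartheta_i)D_i+J_\theta(T_i,\vartheta_i),\qquad e_i=g_i-f(\vartheta_i). \tag{2}
$$

The algorithm starts from a given $\theta_0\in[a,b]$. It takes $\vartheta_{n+1}=\theta_n$ and $f_{n+1}=g_{n+1}$, and sets

$$
\theta_{n+1}=\Pi(\theta_n-a_nf_{n+1}),\qquad n\ge0, \tag{3}
$$

where $a_n>0$ and $\Pi$ is the projection onto $[a,b]$. Its noise is $\varepsilon_{n+1}=f_{n+1}-f(\theta_n)$.

We use the conditions of [16].

**A1)** For some $\bar a>0$ and $\nu\in(1/2,1]$, $a_n\le\bar an^{-\nu}$ for $n\ge1$. Also $\sum a_n=\infty$ and $0\le a_{n+1}^{-1}-a_n^{-1}\to\alpha<\infty$.

**A2)** A point $\theta^0\in(a,b)$ minimizes $J(\theta)$ and is the only zero of $f$ in $[a,b]$.

**A3)** Near $\theta^0$, $f(\theta)=M_1(\theta-\theta^0)+O(|\theta-\theta^0|^2)$, where $M_1>\alpha\delta$ and $\delta$ is as in A8).

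**A4)** Near $\theta^0$, $f(\theta)=(M_2+o(1))(\theta-\theta^0)|\theta-\theta^0|^\gamma$, where $M_2,\gamma>0$.

**A5)** The series $\sum a_n/\log a_n^{-1}$, taken over large $n$, diverges.

**A6)** The function $f$ is Lipschitz on $[a,b]$. There are constants $B_1,\dots,B_4,\mu_0,\mu_1,\mu_2\ge0$ such that both $G=J_t$ and $G=J_\theta$ satisfy, on $[0,\infty)\times[a,b]$,

$$
\begin{aligned}
|G(t,\theta)|&\le B_1+B_2t^{\mu_0},\\
|G(t_1,\theta)-G(t_2,\theta)|&\le B_3|t_1-t_2|\max(t_1,t_2)^{\mu_1},\\
|G(t,\theta_1)-G(t,\theta_2)|&\le B_4|\theta_1-\theta_2|t^{\mu_2}.
\end{aligned}
$$

**A7)** We have $x_i'(\theta)=\Phi(\theta,x_i(\theta))$, where $\Phi$ is measurable, has constant sign, and satisfies $|\Phi(\theta,x)|\le\sum_{j=0}^pb_jx^j$ with $p\ge1$. The least Lipschitz constant $w_i$ of $x_i'(\cdot)$ on $[a,b]$ satisfies $Ew_i^4<\infty$.

**A8)** There are $\beta_0,\mu>0$, $p_1,p_2>1$, $q\in[0,\mu)$, and $\delta\ge0$ with the following properties.

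a) $P\{t_1\le A_1\le t_1+t\}\le\beta_0t^\mu$ for all $t,t_1\ge0$.

b) Both $EA_1^\xi$ and $\sup_\theta Ex_1(\theta)^\xi$ are finite, where

$$
\xi=\max\Big\{2(3p+4\mu_0+\mu_1+\mu_2),\ 2p_2(p+\mu_0),\ \frac{2q(2p+\mu_0)}{p_1-1}\Big\}.
$$

c) With $\kappa=(q/p_1)(1-1/p_2)$, we have $\delta<1-1/(2\nu)$ and $\nu(1-\delta+\kappa)>1$.

A nonconstant function cannot be Hölder of order greater than one, so a) forces $\mu\le1$. Since $\nu\le1$, c) forces $\kappa>0$. Hence $0<\kappa<q<\mu\le1$. The inequalities in c) are strict, so if A8) holds with $\delta=0$, it also holds with some $\delta>0$.

*Theorem 2.1:* Under A1), A2), and A6)–A8), $\theta_n\to\theta^0$ a.s.

*Theorem 2.2:* Under A1)–A3) and A6)–A8), $|\theta_n-\theta^0|=o(a_n^\delta)$ a.s., for every $\delta$ allowed by A3) and A8).

*Theorem 2.3:* Assume A1), A2), and A4)–A8), and put $\Lambda=(\alpha/(M_2\gamma))^{1/\gamma}$. Almost surely,

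$$
\lim_{n\to\infty}(\log a_n^{-1})^{1/\gamma}|\theta_n-\theta^0|\quad\text{exists and belongs to }\{0,\Lambda\}.
$$

Theorems 2.1 and 2.2 are those of [16], and so is Theorem 2.3 when $\alpha=0$. For $\alpha>0$, [16, Th. 2.3] asserts that the limit equals $\Lambda$ almost surely. That assertion is false under the stated conditions.

*Example 2.1:* Take $[a,b]=[1,3]$, $x_i(\theta)=\theta+u_i$, $A_i$ uniform on $[5,6]$, $a_n=1/(n+1)$, and

$$
J(t,\theta)=t-\theta+\tfrac14(\theta-2)^4 .
$$

No customer waits, so $D_i=1$ and $f_{n+1}=f(\theta_n)=(\theta_n-2)^3$. Conditions A1), A2), and A4)–A8) hold with $\nu=\alpha=M_2=p=\mu=1$, $\gamma=p_1=p_2=2$, $q=1/2$, and $\mu_0=\mu_1=\mu_2=\delta=0$. Thus $\Lambda=2^{-1/2}$.

If $\theta_0\in\{1,2,3\}$, then $\theta_n=2$ for all $n\ge1$, and the limit is $0$. If $2<\theta_0<3$, then $z_n=\theta_n-2$ stays positive and $z_{n+1}^{-2}-z_n^{-2}\sim2a_n$, so the limit is $\Lambda$. Neither value can therefore be removed from Theorem 2.3.

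## III. The Proofs of the Main Results

Throughout, $C$ denotes a finite constant that depends only on the model and the constants in the conditions. We use two facts from [8, Ths. III.3.1 and I.5.2]. In both, $\{X_k\}$ is i.i.d., $Y_k$ is a fixed real function of $X_k$, and $s\ge1$.

**F1)** If $EY_1>0$ and $E(Y_1^-)^s<\infty$, then the first $k$ with $Y_1+\dots+Y_k>0$ has a finite $s$th moment.

**F2)** If $K$ is a stopping time for $\{X_k\}$, $EK^s<\infty$, and $E|Y_1|^s<\infty$, then $E|Y_1+\dots+Y_K|^s<\infty$.

Put $\bar x_i=x_i(b)$ if $\Phi\ge0$, and $\bar x_i=x_i(a)$ otherwise. Let $\bar T_i$ be the system times produced by these service times. Since $x_i(\theta)\le\bar x_i$ for all $\theta$, (1) gives $T_i\le\bar T_i$ for every $\vartheta$.

Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the indices $i\ge1$ with $\bar T_i<A_i$. If $U_i=\sum_{j=1}^i(A_j-\bar x_j)$, induction gives $A_i-\bar T_i=U_i-\max_{0\le j<i}U_j$. So the $\tau_m$ are the strict ascending ladder epochs of a random walk with positive drift. This yields the property on which the proof rests.

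**R)** The cycles $\omega_m=((A_i,u_i):\tau_m<i\le\tau_{m+1})$, $m\ge0$, are i.i.d. For every $\vartheta$, both recursions in (1) restart after each $\tau_m$.

For the first cycle define

$$
N=\tau_1,\qquad S=\sum_{i=1}^N(1+\bar x_i),\qquad W=\sum_{i=1}^Nw_i,\qquad d(\theta)=\min_{1\le i\le N}|A_i-T_i(\theta)|.
$$

By F1), $EN^\xi<\infty$. Hence F2) gives

$$
ES^\xi<\infty,\qquad EW^2<\infty. \tag{4}
$$

Set $r=p+\mu_0+1$. We have $1\le N\le S$ and, by A7), $\sum_{i\le N}\sup_\theta|x_i'(\theta)|\le C_0S^p$ for a constant $C_0$. From (1), (2), and A6), for every $\vartheta$, every $\theta$, and $i\le N$,

$$
T_i\le S,\qquad |D_i|\le C_0S^p,\qquad \sum_{j=1}^N(|g_j|+|e_j|)\le CS^r, \tag{5}
$$

$$
|T_i-T_i(\theta)|\le C_0S^p\max_{j\le N}|\vartheta_j-\theta|. \tag{6}
$$

The size of $\xi$ enters through three inequalities:

$$
r+1+2p+\mu_1+\mu_2\le\xi,\qquad 2(r+1+\mu_0)\le\xi,\qquad \chi:=r+(r+p)\kappa\le\xi(1-\kappa/q). \tag{7}
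$$

The first two follow from $p\ge1$ and the first entry in the definition of $\xi$. The other two entries give $r\le\xi/p_2$ and $(r+p)\kappa\le\xi(1-1/p_1)(1-1/p_2)$, whose sum is the third.

*Lemma 3.1:* Under A6)–A8), $\sup_\theta E\,d(\theta)^{-q}<\infty$, and $E\sum_{i=1}^Ne_i(\theta)=0$ for every $\theta\in[a,b]$.

*Proof:* By A8)-a) and $q<\mu$, for every $t\ge0$,

$$
E|A_1-t|^{-q}\le1+\int_1^\infty\beta_0(2z^{-1/q})^\mu\,dz\le C.
$$

The pair $(I_{[N\ge i]},T_i(\theta))$ is independent of $A_i$. Therefore

$$
E\,d(\theta)^{-q}\le\sum_{i\ge1}E\big[I_{[N\ge i]}|A_i-T_i(\theta)|^{-q}\big]\le C\,EN.
$$

Next, A6) gives $\sum_{i\le N}|J(T_i(\theta),\theta)|\le CS^{\mu_0+2}$, which is integrable. By R) and the renewal-reward theorem,

$$
J(\theta)\,EN=E\sum_{i=1}^NJ(T_i(\theta),\theta).
$$

Here $N$ does not depend on $\theta$. By (5), (6), and A6), the sum on the right is Lipschitz in $\theta$ with the integrable constant $CS^r$. For a given $\theta$ we have $d(\theta)>0$ a.s. On this event the indicators in (1) are locally constant in $\theta$, so the sum has derivative $\sum_{i\le N}g_i(\theta)$. Dominated convergence gives $f(\theta)EN=E\sum_{i\le N}g_i(\theta)$, with one-sided derivatives at $a$ and $b$. ∎

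*Lemma 3.2:* Assume A6)–A8), and put $V(\theta)=S^\xi+W^2+S^\chi d(\theta)^{-\kappa}$. Then $\sup_\theta EV(\theta)<\infty$. Moreover, pathwise, for every $h>0$, $\theta$, and $\vartheta$,

$$
\max_{i\le N}|\vartheta_i-\theta|\le hS^r\quad\Longrightarrow\quad\sum_{i=1}^N|e_i-e_i(\theta)|\le Ch^\kappa V(\theta).
$$

*Proof:* Hölder's inequality and (7) give

$$
E[S^\chi d(\theta)^{-\kappa}]\le(ES^\xi)^{1-\kappa/q}\,(E\,d(\theta)^{-q})^{\kappa/q}.
$$

The first claim now follows from (4) and Lemma 3.1.

By (5), the sum to be estimated is always at most $CS^r$. This suffices if $h\ge1$. It also suffices if $d(\theta)\le C_0hS^{r+p}$, because then

$$
S^r\le S^r\big(C_0hS^{r+p}/d(\theta)\big)^\kappa\le Ch^\kappa V(\theta).
$$

In the remaining case, $h<1$ and $d(\theta)>C_0hS^{r+p}$. By (6), $T_i-A_i$ and $T_i(\theta)-A_i$ have the same sign for all $i\le N$. The two derivative recursions thus have the same indicators, and $|D_i-D_i(\theta)|\le hS^rW$. By A6) and (6), replacing $(T_i,\vartheta_i)$ with $(T_i(\theta),\theta)$ changes each of $J_t$, $J_\theta$, and $f$ by at most $ChS^{r+p+\mu_1+\mu_2}$. Hence (2) and (5) give

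$$
|e_i-e_i(\theta)|\le ChS^r\big(S^{2p+\mu_1+\mu_2}+S^{\mu_0}W\big).
$$

There are $N\le S$ terms. By (7), their sum is at most $Ch(S^\xi+W^2)\le Ch^\kappa V(\theta)$. ∎

*Lemma 3.3:* Under A1) and A6)–A8), the series $\sum_na_n^{1-\delta}\varepsilon_{n+1}$ converges a.s.

*Proof:* For $m\ge1$, let $\mathcal F_m=\sigma(\omega_0,\dots,\omega_{m-1})$, and let $S_m$ and $V_m(\cdot)$ be $S$ and $V(\cdot)$ computed from $\omega_m$. The step size $h_m=a_{\tau_m}$ and the parameter $\phi_m=\theta_{\tau_m}$ at the start of cycle $m$ are $\mathcal F_m$-measurable, and $h_m\le\bar am^{-\nu}$.

For $\tau_m\le n<\tau_{m+1}$, (3), (5), and A1) give

$$
|\theta_n-\phi_m|\le Ch_mS_m^r,\qquad
0\le1-(a_n/h_m)^{1-\delta}\le a_n(a_n^{-1}-h_m^{-1})\le Ch_mS_m. \tag{8}
$$

Define $Z_m$ and $R_m$ by

$$
\sum_{\tau_m\le n<\tau_{m+1}}a_n^{1-\delta}\varepsilon_{n+1}=h_m^{1-\delta}(Z_m+R_m),\qquad Z_m=\sum_{\tau_m<i\le\tau_{m+1}}e_i(\phi_m). \tag{9}
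$$

By (5), (8), and Lemma 3.2,

$$
|Z_m|\le CS_m^r,\qquad |R_m|\le Ch_m^\kappa V_m(\phi_m)+Ch_mS_m^{r+1}.
$$

By R), $Z_m$ is a function of $(\phi_m,\omega_m)$, and $\omega_m$ is independent of $\mathcal F_m$. Lemmas 3.1 and 3.2, with (4) and (7), therefore yield

$$
E(Z_m\mid\mathcal F_m)=0,\qquad E(Z_m^2\mid\mathcal F_m)\le C,\qquad E(|R_m|\mid\mathcal F_m)\le Ch_m^\kappa .
$$

Since $2\nu(1-\delta)>1$, the martingale $\sum h_m^{1-\delta}Z_m$ is bounded in $L^2$ and converges a.s. Since $\nu(1-\delta+\kappa)>1$, the series $\sum h_m^{1-\delta}|R_m|$ has finite expectation. So the noise series converges a.s. along the ends of cycles.

Any partial sum within cycle $m$ is at most $Ch_m^{1-\delta}S_m^r$ in absolute value. These bounds tend to zero a.s., because their squares have summable expectations. ∎

*Lemma 3.4:* Let $s_n\ge0$ with $\sum s_n=\infty$, and let $H\in\mathbb R$. If a real sequence satisfies $v_{n+1}\le\max\{H,v_n-s_n\}$ for all large $n$, then $v_n\le H$ for all large $n$.

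*Proof:* If $v_n\le H$ at one sufficiently large index, the same holds at all later indices. Otherwise $H<v_{n+1}\le v_n-s_n$ for all large $n$, which contradicts $\sum s_n=\infty$. ∎

The rest of the argument is deterministic. Fix a sample path on which the series of Lemma 3.3 converges. Since $a_n^\delta$ is nonincreasing, summation by parts shows that $\zeta_n=\sum_{k\ge n}a_k\varepsilon_{k+1}$ exists and that

$$
|\zeta_n|\le a_n^\delta\sup_{l\ge n}\Big|\sum_{k=n}^la_k^{1-\delta}\varepsilon_{k+1}\Big|=o(a_n^\delta). \tag{10}
$$

Put $y_n=\theta_n-\theta^0-\zeta_n$. By (3), $y_{n+1}$ is the projection of $y_n-a_nf(\theta_n)$ onto the interval $[a,b]-\theta^0-\zeta_{n+1}$. Below, $\eta>0$ is arbitrary, and $c>0$ may depend on $\eta$ but not on $n$.

*Proof of Theorem 2.1:* For large $n$ the shifted interval contains $0$, so $|y_{n+1}|\le|y_n-a_nf(\theta_n)|$. By A2) and continuity, $f(\theta)$ has the sign of $\theta-\theta^0$, and $|f(\theta)|\ge c$ when $|\theta-\theta^0|\ge\eta/2$.

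Take $n$ so large that $|\zeta_n|\le\eta/2$ and $a_n\max|f|\le\eta$. If $|y_n|\ge\eta$, then $f(\theta_n)$ has the sign of $y_n$, and $|y_{n+1}|\le|y_n|-ca_n$. Otherwise $|y_{n+1}|\le2\eta$. By Lemma 3.4, $|y_n|\le2\eta$ eventually. Thus $y_n\to0$ and $\theta_n\to\theta^0$. ∎

Since $\theta^0$ is interior, the projection is eventually inactive. Together with A1), this gives, for large $n$,

$$
y_{n+1}=y_n-a_nf(\theta^0+y_n+\zeta_n),\qquad a_n/a_{n+1}=1+(\alpha+o(1))a_n. \tag{11}
$$

*Proof of Theorem 2.2:* Let $v_n=|y_n|/a_n^\delta$. From A3), (10), and (11),

$$
v_{n+1}\le\big[1-(M_1-\alpha\delta+o(1))a_n\big]v_n+o(a_n).
$$

Since $M_1>\alpha\delta$, separating the cases $v_n\ge\eta$ and $v_n<\eta$ gives $v_{n+1}\le\max\{2\eta,v_n-ca_n\}$ for large $n$. Lemma 3.4 yields $v_n\to0$, and (10) completes the proof. ∎

*Proof of Theorem 2.3:* As noted after A8), we may take $\delta>0$. For large $n$ put

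$$
\ell_n=\log a_n^{-1},\qquad s_n=a_n/\ell_n,\qquad v_n=\ell_n^{1/\gamma}|y_n|.
$$

By (10), $\ell_n^{1/\gamma}\zeta_n\to0$, so it suffices to prove that $v_n$ tends to $0$ or to $\Lambda$. From (11) we have $(\ell_{n+1}/\ell_n)^{1/\gamma}=1+(\alpha/\gamma+o(1))s_n$ and $|y_{n+1}-y_n|\le Ca_n$. In particular,

$$
v_{n+1}=(1+o(1))v_n+o(1). \tag{12}
$$

Along the indices with $v_n\ge\eta$ we have $\zeta_n=o(|y_n|)$. There A4) and (11) give $y_{n+1}=y_n[1-(M_2+o(1))s_nv_n^\gamma]$, where $s_nv_n^\gamma=a_n|y_n|^\gamma\to0$. Hence, along these indices,

$$
v_{n+1}=v_n+M_2s_nv_n\big[\Lambda^\gamma-(1+o(1))v_n^\gamma\big]. \tag{13}
$$

Use (13) when $v_n\ge\Lambda+\eta$, and (12) otherwise. This gives $v_{n+1}\le\max\{\Lambda+2\eta,v_n-cs_n\}$ for large $n$. By A5) and Lemma 3.4, $\limsup v_n\le\Lambda$.

Suppose that $v_n$ does not tend to $0$, and take $0<3\eta<\limsup v_n\le\Lambda$. Use (13) when $\eta\le v_n\le\Lambda-\eta$, and (12) when $v_n>\Lambda-\eta$. For large $n$ we obtain

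$$
v_n\ge\eta\quad\Longrightarrow\quad v_{n+1}\ge\min\{\Lambda-2\eta,\ v_n+cs_n\}\ge\eta .
$$

The premise holds at arbitrarily large indices, and hence at all large indices. Lemma 3.4 applied to $-v_n$ gives $\liminf v_n\ge\Lambda-2\eta$. Letting $\eta\downarrow0$ proves $v_n\to\Lambda$. ∎

## IV. The PARMSR Algorithm with an Update After Every $L$ Customers

Fix an integer $L\ge1$. Keep (1)–(3), but now take

$$
\vartheta_{nL+1}=\dots=\vartheta_{nL+L}=\theta_n,\qquad f_{n+1}=\frac1L\sum_{j=1}^Lg_{nL+j}. \tag{14}
$$

The noise is then $\varepsilon_{n+1}=L^{-1}\sum_{j=1}^Le_{nL+j}$.

*Theorem 4.1:* Each of Theorems 2.1–2.3, as stated in Section II and under its own conditions, holds for the algorithm defined by (14).

*Proof:* Retain only those $\tau_k$ that are divisible by $L$, and denote them by $0=Ln_0<Ln_1<\cdots$. The residues $\tau_k\bmod L$ form a random walk on $\mathbb Z/L\mathbb Z$, irreducible on the finite subgroup generated by its steps. Its first return time $K$ to $0$ therefore has moments of all orders. Applying F2) to the original cycle lengths shows that $N=Ln_1=\tau_K$ has a finite $\xi$th moment.

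The new $N$ is again a stopping time for $\{(A_i,u_i)\}$ that does not depend on $\theta$. The merged cycles satisfy R), and F2) gives (4). Only these properties of the cycles were used for (5), (6), and Lemmas 3.1 and 3.2, so all of these remain valid.

Merged cycle $m$ consists exactly of the updates $n_m\le n<n_{m+1}$, and $n_m\ge m$. In the proof of Lemma 3.3, take $h_m=a_{n_m}$ and $\phi_m=\theta_{n_m}$. Then (8) holds for these $n$, and (9) becomes

$$
\sum_{n_m\le n<n_{m+1}}a_n^{1-\delta}\varepsilon_{n+1}=\frac{h_m^{1-\delta}}L(Z_m+R_m),\qquad Z_m=\sum_{Ln_m<i\le Ln_{m+1}}e_i(\phi_m).
$$

The bounds on $Z_m$, $R_m$, and the partial sums are unchanged, apart from constants depending on $L$. So Lemma 3.3 holds. The deterministic part of Section III uses the queue only through that lemma, and it applies without change. ∎

## V. Concluding Remark

Over the cycles of a dominating queue, the noise of the PARMSR algorithm is a martingale difference plus one small error. The proof uses slightly less than was assumed: only the first moment of $A_1$, the second moment of $w_1$, and a remainder $o(|\theta-\theta^0|)$ in A3). By Example 2.1, excluding the zero limit in Theorem 2.3 when $\alpha>0$ requires an additional hypothesis. Nondegeneracy of the noise at $\theta^0$ is a natural candidate, which we have not examined here.
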